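# A Short Proof of the Minimax Lower Bound for Discounted Mean Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metelli, Mutti and Restelli (2023) state a minimax lower bound for estimating the discounted mean of a function of a Markov chain that can be reset at will. We give a short and elementary proof of this bound, with the same constant. It uses a three-state chain that either holds its position or redraws it from the initial distribution. Discounting such a chain only multiplies its holding probabilities by the discount factor, and the constrained optimization and the two accuracy regimes of the original proof disappear. The argument covers every confidence level $\delta\in(0,1/2)$, every sample size, every discount factor and every positive spectral gap. It also applies to estimators that know the function in full.

## 1 INTRODUCTION

In discounted Reinforcement Learning (RL, Sutton and Barto, 2018), expected returns and policy gradients are, up to normalization, averages $\pi_\gamma f$ of a function $f$ under the $\gamma$-discounted distribution of a Markov Chain (MC, Levin and Peres, 2017). Metelli et al. (2023) asked how accurately such an average can be estimated from $N$ samples when the learner decides when to restart the chain. Their main theorem is the minimax lower bound of their Section 4. It says that every algorithm, on some chain with absolute spectral gap $1-\beta$, makes with probability at least $\delta$ an error of at least

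$$
\sqrt{\frac{\sigma_\gamma^2 f\cdot\log\frac1{2\delta}}{N(1-\beta\gamma)}},
$$

where $\sigma_\gamma^2 f$ is the variance of $f$ under $\pi_\gamma$.

Their proof, the only earlier one we know of, uses a two-state chain and bounds the probability that one state is never visited. It then solves a constrained max–min problem in two parameters, in two cases. The solution has two accuracy regimes, each needing its own exponential estimate, and only one of them yields the factor $1-\beta\gamma$. We avoid this work by changing the chain.

Several ingredients come from earlier work. For independent samples, Devroye et al. (2016, Theorem 3.1) use two mirrored distributions that cannot be told apart on an all-zero sample (see also Lugosi and Mendelson, 2019, Theorem 1). For Markovian data, Bresler et al. (2020) use the event that the chain never leaves one state. Sarkar et al. (2026, Appendix H.4) combine mirrored distributions with a constant holding probability in a lower bound for stochastic optimization. Chains with state-dependent holding and independent redraws are familiar as trap models (Bouchaud, 1992; Bovier and Faggionato, 2005). Finally, in the small-error regime, the optimum found by Metelli et al. (2023) makes a reset equivalent to an ordinary step from the visited state. We impose this property from the outset.

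What we add is a chain that holds only at the two *unvisited* states. Its spectral gap is then the same for every initial distribution of full support, so there are no constraints to reconcile.

**Original Contributions** This paper provides:

- A three-step proof of the lower bound, using detailed balance, the trace of a $3\times3$ matrix and the inequality $\log z<z-1$ (Section 4, in full in Appendix A.1);
- A repair of two points in the original argument, concerning the range of $\delta$ and the estimator's access to $f$ (Section 4);
- Two side results, not used in the proof: the third state is necessary, and the matching upper bound claimed by Metelli et al. (2023) fails as stated (Section 5).

## 2 PRELIMINARIES

This section fixes the notation and recalls the textbook facts we use (Levin and Peres, 2017, Chapters 1 and 12).

**Notation** State spaces $\mathcal X$ are finite, which suffices for a lower bound. Distributions are row vectors and functions are column vectors, so that $\nu f=\sum_x\nu(x)f(x)$. We write $\mathbf 1$ for the constant function one and $e_x$ for the point mass at $x$.

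**Markov Chains** Let $P$ be a Markov kernel with invariant distribution $\pi$, and let $\Pi=\mathbf 1\pi$. The *absolute spectral gap* of $P$ is $1-\beta$, where $\beta$ is the operator norm of $P-\Pi$ on $L_2(\pi)$.

An irreducible kernel has a unique invariant distribution. It is *reversible* if some positive weights $w$ satisfy detailed balance, $w(x)P(y|x)=w(y)P(x|y)$. In that case $\pi$ is proportional to $w$ and $P$ is self-adjoint on $L_2(\pi)$. Hence $\beta$ is the largest modulus of an eigenvalue of $P$ other than the simple eigenvalue $1$.

**Discounted Sampling** Given an initial distribution $\nu$, set $\pi_\gamma=(1-\gamma)\sum_{t\ge0}\gamma^t\nu P^t$ for $\gamma\in[0,1)$, and $\pi_1=\pi$. In both cases $\pi_\gamma=(1-\gamma)\nu+\gamma\pi_\gamma P$. Thus $\pi_\gamma$ is invariant for the kernel

$$
P_\gamma=(1-\gamma)\mathbf 1\nu+\gamma P. \tag{1}
$$

## 3 $\gamma$-DISCOUNTED MEAN ESTIMATION

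This section recalls the model of Metelli et al. (2023). An *instance* is a triple $(P,\nu,f)$. The target is $\pi_\gamma f$, and its associated variance is $\sigma_\gamma^2f=\pi_\gamma (f^2)-(\pi_\gamma f)^2$.

### 3.1 Reset-based Estimation Algorithms

Write $H_t=(X_0,Y_0,\dots,X_{t-1},Y_{t-1})$ for the history of states $X_i\in\mathcal X$ and reset decisions $Y_i\in\{0,1\}$.

**Definition 3.1 (Reset Policy).** *A reset policy $\boldsymbol\rho=(\rho_t)_{t\ge0}$ assigns a distribution $\rho_t(\cdot|H_t,X_t)$ on $\{0,1\}$ to each history and current state.*

Sampling starts from $X_0\sim\nu$. At time $t$, the learner draws $Y_t\sim\rho_t(\cdot|H_t,X_t)$. The next state is drawn from $\nu$ if $Y_t=1$, and from $P(\cdot|X_t)$ otherwise.

### 3.2 Estimators and PAC Requirement

An *estimator* is a real-valued function $\widehat\eta(H_N,f)$, and an *estimation algorithm* is a pair $(\boldsymbol\rho,\widehat\eta)$. The algorithm may depend on $f,\gamma,\beta,\delta$ and $N$, but it learns about $P$ and $\nu$ only through the samples.

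An algorithm is *$(\epsilon,\delta,N)$-PAC* if its error is below $\epsilon$ with probability at least $1-\delta$. Our bound holds for all algorithms, and so in particular for PAC ones.

## 4 MINIMAX LOWER BOUND FOR $\gamma$-DISCOUNTED MEAN ESTIMATION

We now state the theorem and outline its proof. Appendix A.1 contains every detail.

**Theorem 4.1 (Minimax Lower Bound).** *Let $\gamma\in[0,1]$, $\beta\in[0,1)$, $\delta\in(0,1/2)$ and $N\ge1$. Let $\mathcal X=\{-1,0,1\}$ and $f(x)=x$. For every estimation algorithm $(\boldsymbol\rho,\widehat\eta)$, there are an initial distribution $\nu$ and an irreducible reversible kernel $P$ with absolute spectral gap exactly $1-\beta$ such that $\sigma_\gamma^2f>0$ and, with probability at least $\delta$,*

$$
\left|\widehat\eta(H_N,f)-\pi_\gamma f\right|\ \ge\ \sqrt{\frac{\sigma_\gamma^2 f\cdot\log\frac1{2\delta}}{N(1-\beta\gamma)}}. \tag{2}
$$

*Proof Sketch.* At $0$, the chain redraws its state from $\nu$. At $\pm1$, it holds with probability $\beta$ and otherwise redraws from $\nu$. Take $\nu(0)=(2\delta)^{1/N}$. Whatever the resets, the learner sees only zeros with probability $2\delta$, and then cannot tell whether $\nu$ favors $1$ or $-1$. Passing from $\nu$ to $\pi_\gamma$ multiplies the odds of these two states by $1/(1-\beta\gamma)$. This lets $|\pi_\gamma f|$ reach the right-hand side of (2). We give $\pi_\gamma f$ the sign that the algorithm is less likely to guess. ∎

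Rescaling $f$ gives any prescribed variance, and with it the tail form of the bound.

**Corollary 4.2 (Tail Form).** *Let $\gamma,\beta,N$ be as in Theorem 4.1, and let $\epsilon,v>0$. There is $c>0$ such that the following holds for $f(x)=cx$. For every algorithm, some instance with absolute spectral gap $1-\beta$ and $\sigma_\gamma^2f=v$ satisfies*

$$
\Pr\left(|\widehat\eta(H_N,f)-\pi_\gamma f|\ge\epsilon\right)\ \ge\ \frac12\exp\left(-\frac{\epsilon^2N(1-\beta\gamma)}{v}\right).
$$

*If $v=\epsilon(1-\epsilon)$, then $|f|\le1$.*

The normalization $v=\epsilon(1-\epsilon)$, $|f|\le1$ is the one used in the appendix of Metelli et al. (2023). The corollary therefore contains the estimates of both of their regimes.

**Remark 4.3 (About the Confidence Level).** The original theorem is stated for $\delta<\delta_0$, where

$$
\delta_0=\frac12\exp\left(-\frac{N(1-\beta)^2}{\sigma_\gamma^2f\,(1-\beta\gamma)}\right).
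$$

Its proof obtains the factor $1-\beta\gamma$ for accuracies $\epsilon\le(1-\beta)/(1-\beta\gamma)$, which corresponds to $\delta\ge\delta_0$ instead. Theorem 4.1 covers both ranges.

**Remark 4.4 (About the Knowledge of $f$).** The original proof uses one chain and two functions $\pm f$, and asserts that the two estimates agree if the state where $f\ne0$ is never visited. This presumes that the estimator reads $f$ only at visited states, although the definition gives it all of $f$. We fix $f$ and mirror the chain, so no such restriction is needed.

## 5 SCOPE OF THE LOWER BOUND

This section records two facts that are independent of the proof of Theorem 4.1. Their proofs are in Appendix A.2.

### 5.1 Number of States

Our chain has one more state than the original one. No two-state construction can prove the theorem in full.

**Proposition 5.1 (Two States Do Not Suffice).** *Fix $N\ge1$ and $\delta\in(0,1/2)$, and let $\beta=\gamma<1$ be close enough to $1$. On every two-state instance with absolute spectral gap $1-\beta$ and $\sigma_\gamma^2f>0$, the estimator $\widehat\eta=f(X_0)$ satisfies (2) with probability less than $\delta$.*

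For any fixed variance, $\delta_0\to1/2$ as $\beta=\gamma\to1$. These parameters therefore lie in the range of the original statement.

### 5.2 The Claimed Matching Upper Bound

The All-Samples (AS) algorithm resets independently with probability $1-\gamma$ at each step and returns $\widehat\eta_{\rm AS}=\frac1N\sum_{t<N}f(X_t)$. Metelli et al. (2023, Section 5.2) state that, for $f:\mathcal X\to[0,1]$ and with probability at least $1-\delta$,

$$
|\widehat\eta_{\rm AS}-\pi_\gamma f|\le\sqrt{\frac{8\log\frac2\delta+4\log(\chi_2(\nu\|\pi_\gamma)+1)}{N(1-\beta\gamma)}}, \tag{3}
$$

where $\chi_2$ is the chi-square divergence. We do not repeat the resulting tightness claim, for the following reason.

**Proposition 5.2 (AS Estimator – Counterexample).** *For $\delta=1/4$, all large $N$ and $\gamma=1-1/N$, there is an instance with an irreducible reversible kernel on which (3) fails with probability greater than $\delta$.*

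The derivation of (3) reads the operator norm of $P_\gamma-\mathbf 1\pi_\gamma$ off its eigenvalues. This step is not valid in general, because $P_\gamma$ need not be reversible even when $P$ is.

## 6 CONCLUSIONS

The minimax lower bound for discounted mean estimation follows from one three-state family of chains, with no optimization and no restriction on the confidence level. The factor $1-\beta\gamma$ has a direct meaning in this family: it is the probability that the discounted chain redraws from a nonzero state. We leave open the exact minimax rate over all chains with a given gap.

## A PROOFS

### A.1 Proofs of Section 4

***Proof of Theorem 4.1.***

**First step: The chain.** Let $u=(2\delta)^{1/N}\in(0,1)$. For $\theta\in(-1,1)$, define

$$
\nu(0)=u,\qquad \nu(\pm1)=(1-u)\frac{1\pm\theta}{2},\qquad
P(\cdot|x)=\beta|x|\,e_x+(1-\beta|x|)\,\nu .
$$

By (1), $P_\gamma$ is given by the same formula with $\beta\gamma$ in place of $\beta$. All its entries are positive. The weights $w(x)=\nu(x)/(1-\beta\gamma|x|)$ satisfy $w(x)P_\gamma(y|x)=\nu(x)\nu(y)$ for $x\ne y$. Hence $P_\gamma$ is reversible and

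$$
\pi_\gamma(x)\ \propto\ \frac{\nu(x)}{1-\beta\gamma|x|}. \tag{4}
$$

Taking $\gamma=1$ shows that $P$ is reversible. Besides $1$, it has the eigenvalue $\beta$, because $(e_1-e_{-1})P=\beta(e_1-e_{-1})$. Its trace is $1+\beta+\beta u$, so the third eigenvalue is $\beta u\in[0,\beta]$. The absolute spectral gap is therefore exactly $1-\beta$.

**Second step: The size of the mean.** Let $a=\pi_\gamma(\{-1,1\})$. By (4), $a$ does not depend on $\theta$, and

$$
\frac a{1-a}=\frac{1/u-1}{1-\beta\gamma}\ >\ \frac{\log(1/u)}{1-\beta\gamma}=\frac{\log\frac1{2\delta}}{N(1-\beta\gamma)}=:r .
$$

Also by (4), $\pi_\gamma f=\theta a$ and $\sigma_\gamma^2f=a-\theta^2a^2>0$. Thus

$$
\frac{(\pi_\gamma f)^2}{\sigma_\gamma^2f}=\frac{\theta^2a}{1-\theta^2a}.
$$

As $|\theta|$ runs from $0$ to $1$, this ratio runs continuously from $0$ to $a/(1-a)$. Fix $|\theta|\in(0,1)$ so that it equals $r$. Then $|\pi_\gamma f|$ equals the right-hand side of (2), for either sign of $\theta$.

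**Third step: The sign of the mean.** Let $E=\{X_0=\dots=X_{N-1}=0\}$. Since $P(\cdot|0)=\nu$, a zero is followed by a zero with probability $u$, with or without a reset. A history $h=(0,y_0,\dots,0,y_{N-1})$, with prefixes $h_t$, therefore has probability

$$
u^N\prod_{t=0}^{N-1}\rho_t(y_t|h_t,0),
$$

which does not depend on $\theta$. Summing over $y_{N-1},\dots,y_0$ in turn gives $\Pr(E)=u^N=2\delta$. So one of the two events

$$
E\cap\{\widehat\eta(H_N,f)\le0\},\qquad E\cap\{\widehat\eta(H_N,f)\ge0\}
$$

has probability at least $\delta$ for every $\theta$. Take $\theta>0$ if it is the first, and $\theta<0$ otherwise. On that event $|\widehat\eta(H_N,f)-\pi_\gamma f|\ge|\pi_\gamma f|$, which is (2). ∎

***Proof of Corollary 4.2.*** Let $\delta$ be the right-hand side of the claimed inequality, so that $r=\epsilon^2/v$. Fix $|\theta|$ as in the second step, and choose $c>0$ with $c^2(a-\theta^2a^2)=v$. For $f(x)=cx$ we get $\sigma_\gamma^2f=v$ and $|\pi_\gamma f|=c|\theta|a=\sqrt{rv}=\epsilon$. The third step applies unchanged.

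If $v=\epsilon(1-\epsilon)$, then $c^2a=v+\epsilon^2=\epsilon=c|\theta|a$, so $c=|\theta|<1$. ∎

### A.2 Proofs of Section 5

***Proof of Proposition 5.1.*** Assume $\gamma^2\ge1/2$. Since $\beta>0$, the distribution $\pi$ charges both states. The functions with $\pi$-mean zero form a line that $P$ preserves. Hence $P=\lambda I+(1-\lambda)\Pi$ with $|\lambda|=\beta=\gamma$, and

$$
\pi_\gamma=\frac{(1-\gamma)\nu+\gamma(1-\lambda)\pi}{1-\lambda\gamma}.
$$

If $\lambda=\gamma$, then $\pi_\gamma\ge\nu/(1+\gamma)$. If $\lambda=-\gamma$, then $P(x|x)\ge0$ gives $(1-\lambda)\pi(x)\ge\gamma$, so $\pi_\gamma(x)\ge\gamma^2/(1+\gamma^2)\ge1/3$ for both states.

In both cases $\nu\le3\pi_\gamma$. Since $X_0\sim\nu$, Chebyshev's inequality under $\pi_\gamma$ bounds the probability of (2) by $3N(1-\gamma^2)/\log\frac1{2\delta}$. This is less than $\delta$ for $\gamma$ close to $1$. ∎

***Proof of Proposition 5.2.*** Let $\mathcal X=\{-N,\dots,N\}$ and $\kappa\in(0,1/2)$. From $x\neq0$, the chain steps toward $0$ with probability $1-\kappa$. Otherwise it steps away from $0$, or stays put if $|x|=N$. From $0$, it moves to each of $\pm1$ with probability $\kappa$ and otherwise stays.

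This is an irreducible birth-and-death chain, so it is reversible. In the limit $\kappa=0$ we have $P^N=\mathbf 1e_0$, so the eigenvalues of $P$ are $1,0,\dots,0$. By continuity of the eigenvalues, we can fix $\kappa>0$ with $\beta\le1/2$.

Take $\nu=(e_{-N}+e_N)/2$ and $f(x)=(1+\operatorname{sign}x)/2$, with $\operatorname{sign}0=0$. By symmetry, $\pi_\gamma f=1/2$. Since $\pi_\gamma\ge(1-\gamma)\nu=\nu/N$,

$$
\chi_2(\nu\|\pi_\gamma)+1=\sum_x\frac{\nu(x)^2}{\pi_\gamma(x)}\le N.
$$

The right-hand side of (3) is thus at most $\sqrt{(16\log8+8\log N)/N}$, which is below $1/2$ for large $N$.

With probability $\gamma^{N-1}>1/e>1/4$, none of the first $N-1$ transitions is a reset. Then $X_0,\dots,X_{N-1}$ are all nonzero and have the same sign. Hence $\widehat\eta_{\rm AS}\in\{0,1\}$, and the error is $1/2$. ∎
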